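# Competing with the Whole Expert Pool: Asymptotically Exact Regret under Limited Turnover

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li et al. fund public goods on the advice of $n$ experts drawn from a pool of $N$, and bound the regret against the experts who happen to be seated. This paper determines how far that guarantee extends to the pool itself. Losses in $[0,1]$ are arbitrary but fixed in advance, only seated experts are observed, dismissal is final, and at most $m$ appointments are made, where $n\le m\le N$. Over $T$ rounds, the minimax regret against the $K$-th best expert is $(1+o(1))vT$, where $v=z^K$ and $z^K(z+(K+1)m/N)=1$. This holds when $\min\{v^{-3},\log^2m\}\ll n\ll N/K$ and $T\gg m\ln n/v^2$. In particular, if every expert may be tried once, $1\ll n\ll N$ and $T\gg N\ln n$, then the optimal regret per round against the best expert tends to $\sqrt2-1$.**

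***Index Terms*—Expert advice, substitution, quantile regret, minimax lower bound, bounded memory.**

## I. Introduction

The human oracle of Li et al. [1] keeps a committee of $n$ experts and weights their advice by reputation. An expert who leaves never returns, and the seat goes to a random member of a waiting pool. With $m$ substitution rounds, the protocol has ranking regret $O(\sqrt{(m+1)T\ln n})$.

Ranking regret compares the protocol only with its own committees, so a committee of equally poor experts has none. Funders would prefer a guarantee against the strongest experts in the pool. Two problems stand in the way.

1) *Timing of appointments:* A strong expert who is tried during an uninformative period looks like everybody else, and the only chance to recognize that expert is lost.

2) *Choice of dismissals:* Many weak experts may look strong for a while. Keeping them fills the committee, while dismissing them risks losing a strong expert.

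The main contribution of this work is to compute the cost of the first problem and to show that the second adds asymptotically nothing to it. Let $m\le N$ now count all appointments, and assume that losses are fixed in advance. Put $\varphi=m/N$, and define $z\in(0,1)$ and $v$ by

$$z^K\big(z+(K+1)\varphi\big)=1,\qquad v=z^K. \tag{1}$$

If $n\ll N/K$ and $vT\to\infty$, every protocol has worst-case regret at least $(1-o(1))vT$ against the $K$-th best expert (Theorem 1). If $\min\{v^{-3},\log^2m\}\ll n\le m$, an explicit protocol has regret at most $(1+o(1))vT+O(\sqrt{mT\ln n})$ (Theorem 2).

The last term has the order of the bound in [1]. The term $vT$ is the cost of searching the pool, and within this range of $n$ additional seats do not reduce it to first order.

Section II reviews related work. Section III gives the model and the protocol. Section IV proves both bounds, and Section V evaluates the constant.

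## II. Background and Related Work

### A. Prediction with Expert Advice

On at most $n$ experts and $\ell$ rounds with losses in $[0,1]$, the Hedge algorithm has regret at most $\sqrt{\ell\ln n/2}$ [2, Theorem 2.2]. Ranking regret for experts who leave permanently is studied in [3], and for substituted experts in [1]. Regret against a quantile of the experts goes back to [4], where all losses are observed. All losses are also observed in the recent model of limited subscriptions [5].

### B. Learning with Bounded Memory

Srinivas et al. [6] and Peng and Zhang [7] studied learners that can store few experts. See [8] for a recent extension. The closest earlier work is that of Peng and Rubinstein [9], who obtain regret $\widetilde O(\sqrt{NT/S})$ with space $S\ge\operatorname{polylog}(NT)$.

These algorithms may sample the same expert repeatedly. With $m$ samples, the baseline algorithm of [9] has regret $\widetilde O(NT/m+\sqrt{mT})$ against the best expert, which gives no guarantee when $m\le N$. We treat that range and identify the leading constant. For fixed accuracy, our committee size also does not grow with $N$ or $T$.

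Three ideas are taken from [9]:

- comparing a member with the blockwise best of other members;
- the doubling argument in Lemma 3;
- preventing most members from influencing dismissals.

We combine them with random ranks, a positive margin, and a cutoff time for appointments. The counting in Lemma 3 is a backwards analysis [10], and Lemma 5 is a form of the classical ladder-epoch argument.

### C. Search without Recall

Single-pass selection with few stored arms has been studied for stochastic rewards [11]. Feige, Koren and Tennenholtz [12] consider an adversarial problem in which the learner holds one arm and can only stay or switch at random. For a constant chance of reaching the reference arm, they show that the regret is $T/\operatorname{polylog}T$. Their model has no budget on switches.

## III. Model

### A. Committee and Pool Regret

Let $2\le n\le m\le N$ and $1\le K\le N$. An oblivious adversary fixes losses $l_{t,i}\in[0,1]$ for all rounds $t\le T$ and experts $i\le N$. They play the role of the scaled prediction losses in [1]. The *gain* of an expert is $1-l_{t,i}$.

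Before each round, the protocol may dismiss members and appoint new ones. At most $n$ experts are seated at once, at most $m$ appointments are made including the initial ones, and nobody is reappointed. The protocol chooses a distribution $\boldsymbol w_t$ on the members and then sees their losses in that round. An empty committee incurs loss 1. Vacancies are only a convenience: they can be avoided by seating the first candidates early and postponing dismissals.

Let $L_{(K)}$ be the $K$-th smallest total loss in the pool. The *pool regret* and its minimax value are

$$R_K=\mathbb E\sum_{t=1}^T\boldsymbol w_t\boldsymbol l_t-L_{(K)},\qquad R_K^*=\inf_{\text{protocols}}\ \sup_{\text{losses}}R_K .$$

We fix $K$ experts with the smallest total losses and call them *good*. Throughout, $\log$ has base 2 and all implied constants are absolute.

### B. The Limiting Constant

The left side of the first equation in (1) increases with $z$, so its root is unique. Put

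$$\Lambda=K\varphi+z,\qquad \tau=K\varphi/\Lambda .$$

The protocol will make appointments only during the first fraction $\tau$ of the horizon.

**Lemma 1.** *We have $1+K\varphi\le 1/v\le1+(K+1)\varphi$, $\ 1\le\Lambda\le1/v$, and $z\ge1/3$. Moreover, for every $y\in[0,1]$,*

$$\frac{\tau(1-y^{K+1})}{(K+1)\varphi}+(1-\tau)y^K\le v. \tag{2}$$

*Proof.* Since $(1-\varphi)^K(1+K\varphi)\le1$, we have $z\ge1-\varphi$. Together with $1/v=z+(K+1)\varphi$, this gives the bounds on $v$ and $\Lambda$. Also $z^K\ge1/(K+2)\ge3^{-K}$.

The left side of (2) has derivative $(\tau/\varphi)y^{K-1}(z-y)$, so it is largest at $y=z$. There it equals $v$, because $1-z^{K+1}=(K+1)\varphi v$. □

### C. Protocol Outline

Fix a tolerance $q\in(0,1/10]$, and set

$$H=\lceil\tau m\rceil,\qquad \rho=qv,\qquad L=\lfloor n/2\rfloor .$$

Divide the rounds into $m$ blocks of length at most $\ell=\lceil T/m\rceil$. Let $g_i(s)\in[0,1]$ be the total gain of expert $i$ in block $s$, divided by $\ell$.

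Each candidate receives a random rank and one of two roles, *judge* or *ordinary*. Ranks are uniform on $\{1,\dots,L\}$ under *rule A*, and uniform on $[0,1]$ under *rule B*. Let $V_r(s)$ be the largest $g_j(s)$ among judges $j$ seated in block $s$ with rank less than $r$. Let $V(s)$ be the same maximum over all seated judges. Empty maxima are zero.

---

**Algorithm 1** Committee Protocol with Random Ranks

1. Make each expert a candidate independently with probability $(1-q)\varphi$.
2. Give each candidate $i$, independently, an arrival block $a_i$ uniform on $\{1,\dots,H\}$, a rank $r_i$, and a role. The role is judge with probability $q$.
3. For $s=1,\dots,m$:
   - Consider the candidates with $a_i=s$ in index order. Refuse a candidate if a seated judge has the same rank.
   - *Capacity check:* Also refuse the candidate if $L$ members of that role are seated, or if $m$ appointments have been made. Otherwise appoint the candidate.
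   - Reset all reputations, and run Hedge on the committee during block $s$.
   - Dismiss every member $i$ for whom
   $$\sum_{u=a_i}^{s}\big(g_i(u)-V_{r_i}(u)-\rho\big)<0. \tag{3}$$

---

The *ideal run* uses the same random choices but omits the capacity check. It has three properties.

**(P1)** In the ideal run, ordinary candidates have no effect on anybody else's appointment or dismissal.

**(P2)** In the ideal run, a candidate's appointment and tenure do not depend on that candidate's own role. Indeed, appointment is decided before the role has any effect, and $V_r$ depends only on judges of rank less than $r$.

**(P3)** Suppose there are at most $m$ candidates and the ideal run never seats more than $L$ judges. By induction, the real and ideal runs then have the same judges. Every ordinary member of the real run also serves in the ideal run, with the same tenure.

## IV. Theoretical Analysis

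### A. Analysis of the Lower Bound

**Theorem 1.** *Let $q\in(0,1/10]$ and $Kn\le q^2N$. Then*

$$R_K^*\ge(1-8q)\,vT-2/q .$$

*This remains true if reappointments are allowed and counted toward $m$.*

*Proof.* The good experts will stand out only in randomly chosen periods. We choose the frequency of these periods so that no timing of appointments beats uniform timing on $[0,\tau]$. Define $y:[0,1]\to[z,1]$ by

$$y(s)^{K+1}=1-(K+1)\varphi v\,\frac{\min\{s,\tau\}}{\tau}.$$

Then $y$ is nonincreasing, $y(0)=1$, and $y=z$ on $[\tau,1]$. On $(0,\tau)$ we have $(y^K)'=-K\varphi v/(\tau y)$. Since $K(1-\tau)/z=\tau/\varphi$, integration gives

$$K\int_s^1\frac{du}{y(u)}\le\frac{\tau\,y(s)^K}{\varphi v},\qquad K\int_0^1\frac{du}{y(u)}=\frac{\tau}{\varphi v}=K+\tau. \tag{4}$$

*The instance.* Take $J=\lceil\Lambda/q\rceil$ consecutive periods of $\lfloor T/J\rfloor$ rounds each, and put $y_j=y(j/J)$. Declare period $j$ *live* independently with probability $\beta_j=v/y_j^K\le1$. Independently, choose a uniform set $S$ of $K$ experts. Members of $S$ gain 1 in every round of a live period, and all other gains are 0. The protocol can never gain more than a member of $S$ in any round.

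*The chance of missing $S$.* Fix the protocol's random choices and run it on the all-zero gains. Let $A_j$ be the set of experts seated at some time in period $j$ of that run, and put $x_j=|A_j|/(N-K+1)$. Since $\sum_j|A_j|\le m+nJ$ and $K\le Kn\le q^2N$,

$$\sum_jx_j\le\frac{\varphi+q^2J/K}{1-q^2}. \tag{5}$$

Suppose $S$ avoids $A_j$ and also avoids $A_i$ for every live $i<j$. The actual run then agrees with the all-zero run through period $j$, and it gains nothing in that period.

A uniform $K$-set avoids a given set of size $a$ with probability at least $(1-a/(N-K+1))_+^K$. By Jensen's inequality, the expected regret is therefore at least

$$\lfloor T/J\rfloor\sum_{j=1}^J\beta_j(\xi_j)_+^K,\qquad \xi_j=1-x_j-\sum_{i<j}\beta_ix_i. \tag{6}$$

*Comparison of schedules.* The tangent to the convex function $\xi\mapsto\xi_+^K$ at $y_j$ gives $\beta_j(\xi_j)_+^K\ge v(1-K+K\xi_j/y_j)$. Hence

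$$\frac1{vJ}\sum_j\beta_j(\xi_j)_+^K\ \ge\ 1-K+\frac KJ\sum_j\frac1{y_j}-\sum_ix_i\,\frac KJ\Big(\frac1{y_i}+\beta_i\sum_{j>i}\frac1{y_j}\Big). \tag{7}$$

The function $1/y$ is nondecreasing and at most 3. Therefore

$$\frac1J\sum_j\frac1{y_j}\ge\int_0^1\frac{du}{y(u)},\qquad \frac1J\sum_{j>i}\frac1{y_j}\le\int_{i/J}^1\frac{du}{y(u)}+\frac3J .$$

By (4), the right side of (7) is at least $1+\tau-(\tau/\varphi+6K/J)\sum_ix_i$. By (5) and the choice of $J$,

$$\Big(\frac\tau\varphi+\frac{6K}J\Big)\sum_ix_i\le\frac{\tau+q^2J/\Lambda+6K\varphi/J+6q^2}{1-q^2}\le\frac{\tau+7q+7q^2}{1-q^2}\le\tau+8q .$$

Thus (6) is at least $(1-8q)vT-vJ$, and $vJ\le2/q$ by Lemma 1. Averaging over the protocol's random choices shows that some fixed instance forces this regret. The argument never used the ban on reappointment. □

### B. Analysis of the Protocol

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $q\in(0,1/10]$. Run Algorithm 1 with rule A if $n\ge Cq^{-3}v^{-3}$, or with rule B if $n\ge Cq^{-3}\log^2m$. In either case, for all losses fixed in advance,*

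$$R_K\le(1+O(q))\,vT+O\big(\sqrt{mT\ln n}\big).$$

If $K\varphi<q$, then $T\le(1+2q)vT$ by Lemma 1 and there is nothing to prove. The claim is also trivial if $m>T$. We therefore assume $K\varphi\ge q$ and $m\le T$. Since $m\ge n\ge Cq^{-3}$ and $1/v\le m+2$, a sufficiently large $C$ gives

$$1/\tau\le2/q,\qquad H\le(1+q)\tau m,\qquad \rho\ge m^{-2}. \tag{8}$$

We first bound the committee size. Let $X_s$ be the number of members in block $s$ of the ideal run.

**Lemma 2.** *We have $\mathbb E\sum_sX_s\le2m/(\rho q)$. The same bound holds if any one expert is deleted from the pool and the parameters are kept.*

*Proof.* Consider a judge $i$ who serves $d_i$ blocks. This judge was not dismissed by (3) in the first $d_i-1$ of them. So the sum of $(g_i-V_{r_i})_+$ over the tenure is at least $\rho(d_i-1)$.

Seated judges have distinct ranks. In each block $s$, their terms $(g_i(s)-V_{r_i}(s))_+$ therefore telescope to $V(s)\le1$. Hence the sum of $d_i-1$ over appointed judges is at most $m/\rho$.

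By (P2), the expected sum over all appointed candidates is $1/q$ times the expected sum over judges. The first blocks of all tenures add at most $m$ in expectation. Deleting an expert affects none of these steps. □

**Lemma 3.** *Under rule B with $n\ge Cq^{-3}\log^2m$, the probability that there are at most $m$ candidates and $\max_sX_s>L$ is at most $m^{-2}$.*

*Proof.* Fix a block $s$. The number of arrivals in $s$ is binomial with mean at most $m/H\le2/q$. It exceeds $n/8$ with probability at most $2^{-n/8}$. It remains to count members who arrived earlier.

*Essential pairs.* For a pair $x=(i,a)$ with $a<s$, let $g_x(u)=g_i(u)$ for $a\le u<s$, and let $g_x(u)=0$ otherwise. Given a set $Q$ of pairs and $x\in Q$, write

$$e_x(u)=g_x(u)-\max_{x'\in Q\setminus\{x\}}g_{x'}(u).$$

Call $x=(i,a)$ *essential in $Q$* if $\sum_{u=a}^{s-1}e_x(u)\ge\rho$.

List the essential pairs as $x_1,x_2,\dots$ from the latest arrival to the earliest, and put $W_j=\sum_u(e_{x_j}(u))_+$. In any block, at most one pair has $e_x(u)>0$. In that case, every other pair $x'$ has $e_{x'}(u)\le-e_x(u)$. The blocks contributing to $W_1,\dots,W_{j-1}$ all lie within the tenure of $x_j$, so

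$$W_j\ge\rho+W_1+\dots+W_{j-1}.$$

Thus $2^{j-1}\rho\le W_j\le m$. By (8), every set has at most $\lambda=1+3\log m$ essential pairs.

Call a sequence of distinct pairs $(x_1,\dots,x_d)$ a *chain* if each $x_j$ is essential in $\{x_1,\dots,x_j\}$. Choosing the entries from last to first shows that a set of $d$ pairs has at most $\lambda^d$ orderings that are chains.

*Revealing the ranks.* Condition on a candidate set of size at most $m$. Reveal the candidates, with their arrivals and roles, in increasing order of rank. A candidate's entire tenure is determined at the moment of revelation.

Let $U$ consist of the pairs $(i,a)$, with $i$ unrevealed and $a\le\min\{H,s-1\}$, that would survive into block $s$ against the judges revealed so far. The set $U$ only shrinks. Call the next revealed pair a *hit* if it lies in $U$. The hits are exactly the members of block $s$ who arrived earlier. Given the past, a hit is uniform on the current $U$, and independently it is a judge with probability $q$.

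Divide the process into stages. A stage that begins with $U=U_0$ ends as soon as $|U|\le|U_0|/2$. Initially $|U|\le m^2$, so there are at most $1+2\log m$ stages.

The judge hits of a stage form a chain, since each survives against the earlier ones. Any specified sequence occurs as the first $d$ judge hits of the stage with probability at most $(2/|U_0|)^d$. For $d=\lceil4e\lambda\rceil$, the probability of at least $d$ judge hits in the stage is therefore at most

$$\binom{|U_0|}{d}\lambda^d\Big(\frac2{|U_0|}\Big)^d\le\Big(\frac{2e\lambda}d\Big)^d\le2^{-d}\le m^{-30}.$$

Outside these events, there are fewer than $D=d(1+2\log m)=O(\log^2m)$ judge hits in total. For large $C$ we have $q\lfloor n/4\rfloor\ge2D$. By the Chernoff bound, the probability that $\lfloor n/4\rfloor$ hits occur and include fewer than $D$ judges is at most $e^{-q\lfloor n/4\rfloor/8}$.

Outside all the exceptional events, $X_s\le n/8+n/4\le L$. A union bound over the $m$ blocks finishes the proof. □

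Say that the run *fails* if any of the following occurs:

- there are more than $m$ candidates;
- the ideal run seats more than $L$ judges at some time;
- the real run refuses a good ordinary candidate.

**Lemma 4.** *Under either hypothesis of Theorem 2, the run fails with probability at most $2qv$.*

*Proof.* There are more than $m$ candidates with probability at most $e^{-q^2m/3}$. Under either hypothesis this is at most $qv$, since $m\ge n$. Under rule B, Lemma 3 and (8) cover the remaining cases.

Under rule A, there are never more than $L$ judges. Condition on a good expert $i$ being an ordinary candidate. By (P1), the other experts follow the ideal run with $i$ deleted. Its committee sizes $X'_s$ are independent of $a_i$ and $r_i$.

If there are at most $m$ candidates, (P3) shows that $i$ is refused only if a judge of that run holds rank $r_i$ in block $a_i$, or if $X'_{a_i}\ge L$. By Lemma 2, these events have total probability at most

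$$\frac{2}{LH}\,\mathbb E\sum_sX'_s\le\frac4{L\rho q\tau}.$$

The expected number of good candidates is at most $K\varphi$, and $K\varphi/\tau=\Lambda\le1/v$. The union bound is thus $4/(Lq^2v^2)\le qv$. □

It remains to show that a good expert is likely to arrive at a useful time. With $V$ taken from the ideal run, define

$$S_i(s)=\sum_{u=1}^s\big(g_i(u)-V(u)-\rho\big),\qquad b_i=\max\Big\{0,\ \min_{H\le s\le m}S_i(s)\Big\}.$$

Call block $a$ *safe* for $i$ if $S_i(s)\ge S_i(a-1)$ for all $s\ge a$. Since $V_r\le V$, an expert appointed in a safe block of a run that does not fail is never dismissed.

**Lemma 5.** *We have $b_i\le H$ and $S_i(m)\le b_i+m-H$. For every $x\ge0$, at least $\min\{x,b_i\}$ safe blocks $a\le H$ satisfy $S_i(a-1)\le x$.*

*Proof.* The first two claims hold because $S_i(0)=0$ and every increment is at most 1.

For each integer $0\le j<\min\{x,b_i\}$, let $s_j$ be the last index with $S_i(s_j)\le j$. Then $s_j<H$, and block $s_j+1$ is safe. These blocks are distinct, because $S_i(s_j+1)\le j+1$ implies $s_{j+1}>s_j$. □

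*Proof of Theorem 2.* Let $Y$ be the sum over blocks of the largest $g_i(s)$ in the real committee. Let $G$ be the $K$-th largest value of $\sum_sg_i(s)$ in the pool. The Hedge bound in each block gives

$$R_K\le\ell\,\mathbb E(G-Y)+\sqrt{mT\ln n/2}. \tag{9}$$

Condition on the set of all judge candidates, with their arrivals and ranks. This fixes $V$. Let $k$ be the number of good experts outside that set, and suppose $k\ge1$. Each of them is independently a candidate with probability at least $(1-q)^2\varphi$, and has a uniform arrival block.

For each such expert, put $Z_i=S_i(a_i-1)$ if $i$ is a candidate arriving in a safe block, and put $Z_i=S_i(m)$ otherwise. In both cases $Z_i\le S_i(m)$.

Suppose the run does not fail. The committee then attains at least $V(s)$ in every block. After a safe arrival of $i$, it also attains at least $g_i(s)$. Consequently

$$G-Y\le\rho m+\min_iZ_i. \tag{10}$$

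Under our conditioning, the $Z_i$ are independent. By Lemma 5, for $x\ge0$ we have $\Pr(Z_i>x)\le h_{b_i}(x)$, where

$$h_b(x)=\Big(1-\frac{(1-q)^2\varphi\min\{x,b\}}H\Big)\mathbf 1\{x<b+m-H\}.$$

The AM–GM inequality now gives

$$\mathbb E\big(\min_iZ_i\big)_+\le\int_0^\infty\prod_ih_{b_i}(x)\,dx\le\max_{0\le b\le H}\int_0^\infty h_b(x)^k\,dx .$$

Put $\theta=(k/K)(1-q)^2\tau m/H\le1$ and $y=1-\theta\varphi b/(\tau m)\in[0,1]$. We have $(1-p)^k\le(1-kp/K)^K$ for $p\in[0,1]$, and $m-H\le(1-\tau)m$. Together with (2), these give

$$\int_0^\infty h_b^k\le m\left[\frac{\tau(1-y^{K+1})}{\theta(K+1)\varphi}+(1-\tau)y^K\right]\le\frac{vm}\theta\le(1+O(q))\,\frac Kk\,vm. \tag{11}$$

We now remove the conditioning. The number $j=K-k$ is binomial with success probability $p\le q$. The identity $\binom Kj\frac{j}{K-j+1}=\binom K{j-1}$ yields

$$\mathbb E\Big[\frac Kk\mathbf 1\{k\ge1\}\Big]\le1+2\,\mathbb E\frac j{K-j+1}\le1+\frac{2q}{1-q}.$$

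Also $\Pr(k=0)\le q^K\le3q/(K+2)\le3qv$. When $k=0$ or the run fails, we use $G-Y\le m$. Lemma 4, (10) and (11) then give $\mathbb E(G-Y)\le(1+O(q))vm$. Finally, substitute into (9) and use $\ell m\le T+m\le T+\sqrt{mT}$. □

### C. Consequences

Letting $q$ tend to zero slowly in Theorems 1 and 2 gives the matching bounds.

**Corollary 1.** *Consider any sequence of parameters with $2\le n\le m\le N$ and*

$$\frac{Kn}N\to0,\qquad \frac n{\min\{v^{-3},\log^2m\}}\to\infty,\qquad \frac{v^2T}{m\ln n}\to\infty .$$

*Then $R_K^*=(1+o(1))vT$. If also $K\to\infty$ or $m/N\to0$, then by Lemma 1*

$$R_K^*=(1+o(1))\,\frac T{1+Km/N}.$$

The protocol also applies when experts may return, as in [7], [9].

**Corollary 2.** *Suppose reappointment is allowed and losses are fixed in advance. For $\delta\in(0,1/2)$, regret at most $\delta T$ against the best expert is achievable with $O(\delta^{-3})$ seats and $O(N/\delta)$ appointments, once $T\ge C'N\delta^{-3}\ln(1/\delta)$ for an absolute constant $C'$.*

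*Proof.* Let $m=\lceil cN/\delta\rceil$ for a large constant $c$. Replace every expert by $m$ copies and take $K=m$. The $K$-th best copy is then the best original expert. Lemma 1 gives $v\le\delta/c$ and $1/v=O(1/\delta)$. Apply Theorem 2 with rule A and $q=1/10$. If the required $n$ exceeds $m$, seat all $N$ original experts and run Hedge instead. □

## V. Performance Evaluation

Table I evaluates (1) when each expert may be tried once. For fixed $K$, its entries are the limiting minimax values whenever $1\ll n\ll N$ and $T\gg N\ln n$.

**TABLE I: Limiting Values for $m=N$**

| Benchmark $K$ | Regret per round $v$ | Appointment cutoff $\tau$ |
|---|---|---|
| 1 | $\sqrt2-1\approx0.414$ | $1/\sqrt2\approx0.707$ |
| 2 | 0.283 | 0.790 |
| 3 | 0.217 | 0.833 |
| 10 | 0.085 | 0.928 |

For comparison, suppose members are replaced at random regardless of performance, as in the simulations of [1]. Let $K$ experts always have loss 0 and all others always have loss 1. In each round, the committee contains a good expert with probability at most $Kn/N$. The pool regret is then at least $(1-Kn/N)T$, whatever the reputation update.

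## VI. Conclusion

Extending the guarantee of [1] from the seated experts to the $K$-th best expert of the pool costs an additional $vT$. Under the conditions of Corollary 1, this cost is exact to first order and depends only on $K$ and the fraction of the pool that may be tried. As in [1], the results concern prediction loss rather than welfare. We have not determined the value for committees of fixed size, for short horizons, or for adaptive adversaries.
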